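\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\minw}{w_{\min}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\Ad}{\operatorname{Ad}}

\title{Minimal Width for Tracking Rotations with Deep RNN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep recurrent neural network (RNN) of constant width can approximate any continuous past-dependent function on sequences of a given length.
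The network, however, changes with the length, and universality does not tell us which width lets a fixed number of layers follow a dynamical system indefinitely.
We determine this width for a basic system with permanent memory: a unit vector in $\bR^n$ that is rotated by each input token.
For $n\ge3$, $n\ne4$, the minimal width over all continuous cells is exactly $n$.
One layer of width $n$ suffices for every length $N$, whereas at any smaller width $\Theta(\log N)$ recurrent layers are necessary and sufficient.
Below the logarithmic threshold, the worst-case error is no better than that of a constant.
The lower bound holds with scalar input and output, and for arbitrary continuous cells with infinite precision, skip connections, time-dependent weights and bidirectional layers.
It is a case of a theorem on all compact simple Lie groups, which is an approximate and quantitative counterpart of the Krohn--Rhodes prime theorem.
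The upper bound is attained by an ordinary ReLU RNN of constant width.
\end{abstract}

\section{Introduction}
Universal approximation theorems for deep narrow networks show that depth can take the place of width.
For multi-layer perceptrons (MLPs), a width slightly above the input and output dimensions suffices \citep{hanin,kidger}, and a wide ReLU network can be approximated by a narrow one at polynomial cost \citep{vardi}.
\citet{song} proved universality for deep narrow recurrent neural networks (RNNs).
Their width, $d_x+d_y+3$ for ReLU, does not depend on the length $N$ of the sequence.

Their depth does depend on $N$.
This cannot be avoided for an arbitrary function of $N$ tokens.
An RNN, however, is meant to model a dynamical system, which has the same finite description at every length.
For such a target one hopes for a fixed number of recurrent layers.
In their conclusion, \citet{song} propose to study the trade-off between width and depth, and the minimal width for targets generated by underlying dynamics.
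We combine the two questions and ask which width lets a bounded number of recurrent layers follow a given system at all lengths, and how much depth is needed below that width.

We study systems that neither forget nor amplify their past.
The main example is
\begin{equation}
\label{eqn:example}
h[t]=\gamma(x[t])\,h[t-1],\qquad h[0]=(1,0,\dots,0)^T\in\bR^n,\qquad y[t]=h[t]_1,
\end{equation}
where $\gamma(x)\in SO(n)$ depends continuously on the token.
The token can be a scalar $x\in[0,n-1]$: for $x\in[j-1,j]$, let $\gamma(x)$ rotate the $j$-th and $(j+1)$-th coordinates by the angle $2\pi x$.
Systems of this kind describe the orientation of a rigid body, and are the continuous form of the state-tracking problems used to compare sequence models \citep{merrill,heo}.
They are numerically benign, since rounding errors grow at most linearly in time.

By \citet{song}, a ReLU RNN of width $5$ approximates \eqref{eqn:example} at each length, whatever $n$ is.
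A deep narrow network also has ample memory for the $n$ coordinates of $h[t]$.
What it lacks is feedback from a higher layer to a lower one.
We prove that no continuous encoding of the state makes up for this: every layer narrower than $n$ extends the horizon of the network by at most a constant factor.
Table \ref{table:summary} lists the resulting minimal widths.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Group of transitions & Minimal width at bounded depth & Depth is $\Theta(\log N)$ for\\
\midrule
$SO(n)$, $n\ge3$, $n\ne4$ & $\minw=n$ & $w\le n-1$\\
$G_2$ & $\minw=7$ & $w\le6$\\
$SU(n)$, $n\ge2$, $n\ne4$ & $2n-1\le\minw\le2n$ & $w\le2n-2$\\
$Sp(n)$, $n\ge2$ & $4n-3\le\minw\le4n$ & $w\le4n-4$\\
\midrule
nonabelian & $\minw\ge\mu+1\ge3$ & $w\le\mu$\\
nonabelian, trivial center & $\mu+1\le\minw\le2\mu$ & $w\le\mu$\\
abelian, convex input set & $\minw=1$ & \\
\bottomrule
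\end{tabular}
\caption{Summary of results for compact connected Lie groups. For a simple group, $\mu$ is the least dimension of a nontrivial homogeneous space. In general it is the maximum of this number over the simple factors.}
\label{table:summary}
\end{table}

\subsection{Summary of Contributions}
For uniform approximation on sequences of length $N$, we prove the following.
\begin{itemize}
\item Let the transitions generate a compact simple Lie group $G$. A network with $L$ recurrent layers of width at most $\mu(G)$ loses the state completely after a time exponential in $L$: one of its outputs is then compatible with every element of $G$ (Theorem \ref{thm:lower}).
\item For every compact connected Lie group, $O(\log N)$ recurrent layers suffice, even in a ReLU RNN of width $4d_x+14$ (Theorem \ref{thm:upper}).
\item For $n\ge3$, $n\ne4$, the minimal width of \eqref{eqn:example} is $n$, and the optimal depth at each smaller width is $\Theta(\log N)$ (Theorem \ref{thm:minimal}). In particular, no finite width is universal at bounded depth, even for norm-preserving systems with $d_x=d_y=1$.
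\item The lower bound applies to RNN, LSTM, GRU, bidirectional RNN (BRNN) and block-diagonal state-space models (Corollary \ref{cor:variants}).
\end{itemize}

\subsection{Organization}
Section 2 reviews related work, and Section 3 defines the networks and the targets.
Section 4 proves the lower bound.
Section 5 proves the upper bound and derives the minimal widths.
Section 6 treats the standard architectures, and Sections 7 and 8 contain a discussion and the conclusion.
Three longer proofs are in the appendix.

\section{Related Works}
For MLPs, the minimal width in the uniform norm is governed by topology.
\citet{hwang} relates it to embeddings, and \citet{chu} to immersions of projective spaces.
For RNNs, \citet{song} give upper bounds in the uniform and $L^p$ norms, and \citet{kim} determine the ReLU width in $L^p$ on compact domains.
These results fix the input length and leave the depth free.

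The limits of stacking have mostly been studied through automata.
\citet{krohn} showed that a cascade of finite automata can simulate a simple group only if one of its components already involves that group.
\citet{knorozova} and \citet{nowak} apply this theory to recurrent networks.
\citet{liu} simulate every automaton in logarithmic depth.
\citet{merrill} show that common state-space models of fixed depth and logarithmic precision cannot track nonsolvable groups unless $\mathsf{TC}^0=\mathsf{NC}^1$.
Unconditional bounds for layers that are affine in their state are given, at finite precision, by \citet{shakerinava} and \citet{zubic}.
In the continuous setting, \citet{krener} developed a Krohn--Rhodes theory for exact decompositions of smooth control systems.
\citet{heo} relate the depth of parallelizable models to extensions of Lie algebras, \citet{shikder} describe the compact groups that a linear memory tracks, and \citet{lizaire} separate multiplicative cells from stacks of linear recurrences.

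These arguments use finite precision, exact smooth simulation, or the algebraic form of the cell.
None of this is available for an arbitrary continuous cell, which can store any number of digits in one real number.
To our knowledge, no lower bound for tracking rotations was known for such cells, even at width one.

Our proof borrows several ideas.
Restricting the input so as to freeze one layer after another is familiar from the algebraic theory; see, for example, \citet{shakerinava}.
Recording the states of both directions at a cut is the crossing sequence method of \citet{hennie}.
The upper bound combines parallel prefix computation \citep{ladner} with the superposition theorem of \citet{kolmogorov}.
The new steps are a topological lemma that forces a narrow layer to confuse inputs (Lemma \ref{lemma:collision}), and a way to rebuild continuous families of inputs from such confusions (Lemma \ref{lemma:generation}).

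\section{Terminologies and Notations}
Throughout, $K\subset\bR^{d_x}$ is compact and path-connected.
For a sequence $x\in K^N$, we call $x[t]$ a \emph{token} and write $x[s:t]=(x[s],\dots,x[t])$.
A \emph{word} is a finite sequence of tokens, and $ab$ is the concatenation of the words $a$ and $b$.
The \emph{cut} $t$ is the position between $x[t]$ and $x[t+1]$.
The \emph{oscillation} of a function is the diameter of its range.

First, we define a class of networks that contains the usual recurrent architectures.

\begin{definition}
\label{def:stack}
A \emph{recurrent stack} $\cN$ of width $w$ and depth $L$ on $K^N$ has states $u_l[t]\in\bR^w$ for $1\le l\le L$ and $0\le t\le N$.
Write $U_l[t]=(u_1[t],\dots,u_l[t])$.
Each layer is either \emph{forward} or \emph{backward}, and accordingly satisfies
\begin{align*}
u_l[t]&=F_{l,t}\big(u_l[t-1],\,x[t],\,U_{l-1}[t-1],\,U_{l-1}[t]\big), &&u_l[0]\text{ constant, or}\\
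u_l[t-1]&=F_{l,t}\big(u_l[t],\,x[t],\,U_{l-1}[t-1],\,U_{l-1}[t]\big), &&u_l[N]\text{ constant}.
\end{align*}
The output is $\cN(x)[t]=Q_t(x[t],U_L[t-1],U_L[t])$.
All maps $F_{l,t}$ and $Q_t$ are continuous.
\end{definition}

Thus each layer sees the input and all lower layers.
Token-wise computation of any size is absorbed in $F_{l,t}$ and $Q_t$, so the depth counts recurrent layers only.

\begin{remark}
\label{remark:local}
Let $s<t$ be cuts.
A forward layer enters the interval between them at $s$, and a backward layer at $t$.
By induction on $l$, the states $U_l[s],\dots,U_l[t]$ are continuous functions of $x[s+1:t]$ and of the states with which the first $l$ layers enter the interval.
\end{remark}

Second, we define the targets.
A \emph{rotation system} consists of a compact connected Lie group $G$ and a continuous map $\gamma:K\to G$ such that $\gamma(K)$ generates a dense subgroup of $G$, and $\gamma(x_0)=1$ for some \emph{neutral token} $x_0$.
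The \emph{product} of a word $a$ of length $T$ is
\[
g(a)=\gamma(a[T])\cdots\gamma(a[1]),\qquad\text{so that}\qquad g(ab)=g(b)g(a).
\]
A closed subsemigroup of a compact group is a subgroup, so the products of words are dense in $G$.
For a continuous $f:G\to\bR$, let $L_w(N,f,\eps)$ be the least depth of a stack $\cN$ of width $w$ such that
\begin{equation}
\label{eqn:error}
\sup_{x\in K^N}\ \sup_{1\le t\le N}\big|f(g(x[1:t]))-\cN(x)[t]\big|\le\eps .
\end{equation}
The \emph{minimal width} $\minw$ of the system is the least $w\ge1$ such that $L_w(N,f,\eps)$ is bounded in $N$ for every $f$ and every $\eps>0$.
Example \eqref{eqn:example} has $G=SO(n)$ and $f(g)=g_{11}$.

Finally, we call $G$ \emph{simple} if its Lie algebra $\mathfrak g$ is simple, and then put
\[
\mu(G)=\min\{\dim G/H : H\text{ is a proper closed subgroup of }G\}.
\]
For any nonabelian $G$, the quotient of $G$ by its center is a product of simple groups $G_i$ with trivial center, and we put $\mu(G)=\max_i\mu(G_i)$.
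We equip $G$ with a bi-invariant Riemannian distance $d$.
Inversion is then an isometry, and $d(ab,a'b')\le d(a,a')+d(b,b')$.

\section{Lower Bound on the Depth of Narrow RNN}
This section proves the main theorem.

\begin{theorem}[Prime theorem for deep RNN]
\label{thm:lower}
Let $(G,\gamma)$ be a rotation system with $G$ simple.
There are integers $M=M(G)\ge2$ and $T_0=T_0(G,\gamma)$ with the following property.
If $\cN$ is a recurrent stack of width $w\le\mu(G)$ and depth $L$ on $K^N$, and $N>T_0M^L$, then there is a set $S\subset K^N$ such that
\[
\cN(x)[N]\text{ is constant on }S,\qquad\text{and}\qquad g(S)=G.
\]
Consequently, $L_w(N,f,\eps)\ge\log(N/T_0)/\log M$ whenever $\eps<\frac12(\max f-\min f)$.
\end{theorem}

The proof divides the input into blocks.
Each block carries a continuous family of words whose products cover $G$, but which the lower layers cannot tell apart from outside the block.
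In Subsection \ref{sub:confuse} we show that the next layer must also confuse some of these words.
Restricting to them freezes that layer, but leaves only a pair or a path of words in each block.
In Subsection \ref{sub:generate} we show that a bounded number of these remnants can be combined into a full family again.
Subsection \ref{sub:proof} carries out the induction.
Throughout the section, $G$ is simple and $\mu=\mu(G)$.

\subsection{Inputs that one layer confuses}
\label{sub:confuse}
A layer that tracks the state modulo a subgroup $H$ confuses only elements of the same coset.
The first lemma excludes this for a narrow layer.
The maps in it must be null-homotopic, because they will be approximated by products of words, and $K^T$ may be contractible.

\begin{lemma}
\label{lemma:collision}
Let $H$ be a proper closed subgroup of $G$.
There are a compact metric space $Z_H$, a null-homotopic map $\phi_H:Z_H\to G$ and $\delta_H>0$ such that, for every continuous $F:Z_H\to\bR^\mu$, some $z,z'\in Z_H$ satisfy
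\[
F(z)=F(z'),\qquad d\big(\phi_H(z)^{-1}\phi_H(z'),\,H\big)\ge2\delta_H .
\]
\end{lemma}
\begin{proof}[Sketch of proof]
The full proof is in Appendix \ref{app:collision}.
We take for $Z_H$ a compact set of paths in the universal cover of $G/H$.
If $F$ determined the endpoint of a path approximately, it would have odd degree on local sections of the endpoint map.
These degrees agree on overlaps, which yields a nonempty subset of Euclidean space that is both open and compact.
\end{proof}

We also need a connected set of confused inputs.

\begin{lemma}
\label{lemma:path}
There are a cube $Z_0$, a continuous map $\phi_0:Z_0\to G$ and $\delta_0>0$ such that, for every continuous $F:Z_0\to\bR^\mu$ and every $\eta>0$, there is a path $\zeta:[0,1]\to Z_0$ along which $F$ has oscillation at most $\eta$, and for which $d(\phi_0(\zeta(0)),\phi_0(\zeta(1)))\ge2\delta_0$.
\end{lemma}
\begin{proof}
A maximal torus is a proper closed subgroup of positive dimension, so $\mu<\dim G$.
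Let $\phi_0$ embed $Z_0=[0,1]^{\mu+1}$ in $G$, and let $2\delta_0$ be the least distance between the images of two opposite faces.
Cover $\bR^\mu$ by open sets of diameter at most $\eta$ so that no point lies in more than $\mu+1$ of them.
The components of their preimages form an open cover of $Z_0$ with the same bound on multiplicity.
By the Lebesgue covering theorem \citep[Chapter IV]{hurewicz}, such a cover of a $(\mu+1)$-dimensional cube has a member that meets two opposite faces.
This member is open and connected, and hence contains the required path.
\end{proof}

The next lemma reduces the subgroups to a finite list.
It is standard, and the use of Jordan's theorem goes back to \citet{turing}.

\begin{lemma}
\label{lemma:subgroups}
The proper closed subgroups of $G$ form a compact set in the Hausdorff metric.
\end{lemma}
\begin{proof}
The nonempty closed subsets of $G$ form a compact space, and a limit of subgroups is a subgroup.
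It remains to exclude proper closed subgroups $H_k\to G$.
After passing to a subsequence, their Lie algebras have equal dimension and converge to a proper subspace of $\mathfrak g$.
This subspace is invariant under $\Ad(G)$, so it is zero, and the $H_k$ are finite.
By Jordan's theorem, each $H_k$ has an abelian normal subgroup of index at most some $J=J(G)$.
Hence $a^{J!}$ and $b^{J!}$ commute for all $a,b\in H_k$, and in the limit for all $a,b\in G$.
Since the exponential map is onto, every element of $G$ is a $J!$-th power.
Thus $G$ is abelian, a contradiction.
\end{proof}

By Lemma \ref{lemma:subgroups}, there are proper closed subgroups $H_1,\dots,H_R$ such that every proper closed subgroup is at Hausdorff distance less than $\delta_j:=\delta_{H_j}$ from some $H_j$.
Therefore
\begin{equation}
\label{eqn:generate}
d(c_j,H_j)\ge\delta_j\ \text{ for }j=1,\dots,R
\quad\Longrightarrow\quad c_1,\dots,c_R\text{ generate a dense subgroup of }G.
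\end{equation}
For $1\le j\le R$, put $Z_j=Z_{H_j}$, $\phi_j=\phi_{H_j}$ and $I_j=\{0,1\}$.
Put also $H_0=\{1\}$ and $I_0=[0,1]$.

\begin{definition}
For $0\le j\le R$, a \emph{move of type $j$} is a continuous map $\alpha:I_j\to G$ with $\alpha(0)=1$ and $d(\alpha(1),H_j)\ge\delta_j$.
\end{definition}

We now collect the preceding lemmas in one test map.

\begin{lemma}
\label{lemma:test}
There are a compact metric space $Z_*$, a null-homotopic map $\phi_*:Z_*\to G$ and $\eps_*>0$ such that every continuous $\phi:Z_*\to G$ within $\eps_*$ of $\phi_*$ has the following properties.
\begin{itemize}
\item[(a)] The map $\phi$ is onto.
\item[(b)] For every continuous $F:Z_*\to\bR^\mu$, every $\eta>0$ and every type $j$, there is a continuous $\zeta:I_j\to Z_*$ such that $F\circ\zeta$ has oscillation at most $\eta$, and $s\mapsto\phi(\zeta(0))^{-1}\phi(\zeta(s))$ is a move of type $j$.
\item[(c)] Statement (b) also holds with $s\mapsto\phi(\zeta(s))\phi(\zeta(0))^{-1}$.
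\end{itemize}
\end{lemma}
\begin{proof}
Let $Z_*$ be the disjoint union of two copies of each $Z_j$, $0\le j\le R$, and of finitely many closed coordinate balls in $G$ whose concentric balls of half the radius cover $G$.
Let $\phi_*(z)$ be $\phi_j(z)$ on the first copy of $Z_j$, $\phi_j(z)^{-1}$ on the second copy, and $z$ on the balls.
Each piece is null-homotopic and $G$ is path-connected, so $\phi_*$ is null-homotopic.

By Brouwer's fixed point theorem, a continuous map close enough to the inclusion of a ball covers the ball of half the radius.
This gives (a) for small $\eps_*$.
Require also that $2\eps_*\le\min_j\delta_j$.
Then (b) follows from Lemmas \ref{lemma:collision} and \ref{lemma:path} on the first copies.
Statement (c) follows in the same way on the second copies, since $d(c^{-1},H_j)=d(c,H_j)$.
\end{proof}

\subsection{Generation of families from moves}
\label{sub:generate}
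We can prescribe the type of a move, but the network decides which move of that type we obtain.
In particular, a move of type $0$ may be a wild path.
The following lemma shows that this does not matter.

\begin{lemma}
\label{lemma:generation}
Let $Z$ be a compact metric space, $\phi:Z\to G$ a null-homotopic map, and $\eps>0$.
There are types $j_1,\dots,j_k$ such that, for any moves $\alpha_1,\dots,\alpha_k$ of these types, there are continuous maps $s_i:Z\to I_{j_i}$ with
\[
\sup_{z\in Z}\ d\big(\alpha_k(s_k(z))\cdots\alpha_1(s_1(z)),\ \phi(z)\big)\le\eps .
\]
\end{lemma}
\begin{proof}[Sketch of proof]
The full proof is in Appendix \ref{app:generation}.
By \eqref{eqn:generate}, moves of types $1,\dots,R$ approximate every constant.
We can therefore conjugate the moves of type $0$ as we wish.
Since $\mathfrak g$ is simple, a suitable conjugate of a short piece of any path makes progress in any prescribed direction, so we can follow every curve in $G$.
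A null-homotopic map is a product of maps that factor through curves.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\label{sub:proof}
\begin{proof}
Padding the states with zeros, assume that $w=\mu$.
A \emph{full family} of length $T$ is a continuous map $\omega:Z_*\to K^T$ such that $g\circ\omega$ is within $\eps_*$ of $\phi_*$.
A \emph{word move} of type $j$ is a continuous map $a:I_j\to K^T$ such that $g\circ a$ is a move of type $j$.
Let $j_1,\dots,j_k$ be the types given by Lemma \ref{lemma:generation} for $\phi_*$ and $\eps_*$, and put $M=2k$.
For word moves $a_1,\dots,a_k$ of these types, the lemma provides a full family
\begin{equation}
\label{eqn:merge}
\omega(z)=a_1(s_1(z))\,a_2(s_2(z))\cdots a_k(s_k(z)).
\end{equation}

Word moves of every type exist.
Indeed, the set $\{c:d(c,H_j)>\delta_j\}$ is open, and it is nonempty by Lemmas \ref{lemma:collision} and \ref{lemma:path}.
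It therefore contains the product of a word $a(1)$.
Let $a(0)$ be the word of neutral tokens of the same length, and for $j=0$ join the two words by a path.
By \eqref{eqn:merge}, there is a full family of some length $T_0$.

Put $T_l=T_0M^l$, and fix all tokens after the cut $T_L$ to be neutral.
We prove the following statement for $l=0,\dots,L$.

\begin{quote}
$(\mathrm P_l)$ Divide $x[1:T_L]$ into blocks of length $T_l$.
For every $\eta>0$, one can assign a full family to each block so that, as the blocks range independently over their families, $U_l[t]$ has oscillation at most $\eta$ at each cut $t=0,T_l,2T_l,\dots,T_L$.
\end{quote}

Statement $(\mathrm P_0)$ only asks for a full family of length $T_0$.
Assume $(\mathrm P_{l-1})$, and apply it with a small $\eta'>0$.
Number the blocks of length $T_{l-1}$ as $1,\dots,m$, and their cuts as $t_0,\dots,t_m$, \emph{in the order in which layer $l$ visits them}.
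Let $\omega_i$ be the family of block $i$, let $b_i$ be the word that the input has in this block, and let $V=(U_{l-1}[t_0],\dots,U_{l-1}[t_m])$.
By Remark \ref{remark:local}, there are continuous maps $\Phi_i$, independent of the families, such that
\begin{equation}
\label{eqn:transfer}
u_l[t_0]=\Phi_0(V),\qquad u_l[t_i]=\Phi_i(u_l[t_{i-1}],b_i,V).
\end{equation}
Here $\Phi_0$ is constant for a forward layer.
For a backward layer it describes the passage through the fixed tokens after $T_L$.

Fix one value $\bar V$ that $V$ takes on the families, and put $\bar u_0=\Phi_0(\bar V)$.
We treat the blocks in pairs $(i,i+1)$, for $i=1,3,\dots,m-1$ in turn.
Assign types to the pairs so that, in the order of time, they repeat the list $j_1,\dots,j_k$.
For the pair $(i,i+1)$, apply Lemma \ref{lemma:test} with its type, with the tolerance $\eta'$, and with
\[
\phi=g\circ\omega_i,\qquad F(z)=\Phi_i(\bar u_{i-1},\omega_i(z),\bar V).
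\]
Use (b) if layer $l$ is forward and (c) if it is backward, and let $\zeta$ be the resulting map.
Restrict block $i$ to the words $\omega_i(\zeta(s))$.
By (a), the family $\omega_{i+1}$ contains a word $b$ with $g(b)=\phi(\zeta(0))^{-1}$.
Fix block $i+1$ to be $b$, and put
\[
\bar u_i=F(\zeta(0)),\qquad \bar u_{i+1}=\Phi_{i+1}(\bar u_i,b,\bar V).
\]
Read in the order of time, the two blocks have the product $g(b)\phi(\zeta(s))$ in the forward case and $\phi(\zeta(s))g(b)$ in the backward case.
In both cases they form a word move of the assigned type.

Merging each run of $k$ pairs by \eqref{eqn:merge}, we obtain a full family on each block of length $T_l$.
Every new input is one of the old inputs, so $U_{l-1}$ still has oscillation at most $\eta'$ at the cuts.
Moreover, on the new inputs, \eqref{eqn:transfer} gives
\[
\|u_l[t_i]-\bar u_i\|\le\big\|\Phi_i(u_l[t_{i-1}],b_i,V)-\Phi_i(\bar u_{i-1},b_i,\bar V)\big\|+\eta'.
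\]
All arguments lie in compact sets that do not depend on $\eta'$.
By uniform continuity and induction on $i$, the left side tends to zero uniformly as $\eta'\to0$.
This proves $(\mathrm P_l)$.

Finally, apply $(\mathrm P_L)$ with $\eta=1/\nu$ for $\nu=1,2,\dots$.
There is now a single block.
Its products cover $G$ by (a), while $U_L[T_L]$ stays within $1/\nu$ of one of its values $\bar U_\nu$.
Pass to a subsequence with $\bar U_\nu\to\bar U$.
Let $S$ be the set of inputs that are neutral after $T_L$ and satisfy $U_L[T_L]=\bar U$.
Given $c\in G$, choose a word with product $c$ from each family.
Any limit point of these words, followed by neutral tokens, lies in $S$.
Hence $g(S)=G$.
Since $N>T_L$, Remark \ref{remark:local} shows that $\cN(x)[N]$ is constant on $S$.
\end{proof}

\begin{remark}
\label{remark:needed}
The theorem needs both a continuum of tokens and the uniform norm.
For a finite alphabet, one scalar state can record the whole history.
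In the $L^p$ norm, it can record a quantized history, as the encoder of \citet[Section 5]{song} does.
\end{remark}

\section{Upper Bound and Minimal Width}
This section shows that the logarithm in Theorem \ref{thm:lower} is optimal, also for the architecture of \citet{song}.
A \emph{ReLU RNN} is a composition of cells $h[t]=\ReLU(Ah[t-1]+Bv[t]+\theta)$ with $h[0]=0$, placed between two token-wise linear maps.
We call a cell \emph{recurrent} if $A\ne0$.

\begin{theorem}[Logarithmic depth suffices]
\label{thm:upper}
For every rotation system there is a constant $C$ such that the following hold for every continuous $f:G\to\bR$ and every $N\ge2$.
\begin{itemize}
\item[(a)] $L_1(N,f,0)\le C\log N$, using forward layers only.
\item[(b)] For every $\eps>0$, some ReLU RNN of width $4d_x+14$ with at most $C\log N$ recurrent cells satisfies \eqref{eqn:error}.
\end{itemize}
\end{theorem}
\begin{proof}
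We prove (a) here, and derive (b) from the same construction in Appendix \ref{app:relu}.
Assume that $K\subset[0,1]^{d_x}$, and embed $G$ in $[0,1]^q$.
Put $J=\lceil\log_2N\rceil$ and $\ell_j=2^jq$.
Each layer is a \emph{slot} that holds a number in $[0,1]$, initially zero.
At each time it keeps this number or overwrites it by a function of the token and the lower slots.

The slots are arranged in levels $0,\dots,J$.
Level $0$ keeps the last $3\ell_1$ tokens in cyclic order.
Level $j\ge1$ has room for four elements of $G$, also used in cyclic order.
For each positive multiple $e$ of $\ell_j$, it stores the product of the interval $(e-\ell_j,e]$.
The $q$ coordinates of this product are written one by one, at the $q$ times
\[
t\in(e+\ell_j,\,e+2\ell_j],\qquad t\equiv2^{j-1}\pmod{2^j}.
\]
The product is therefore available during $[e+2\ell_j,\,e+5\ell_j]$.

The data needed for these writes are present.
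For $j=1$, the tokens of the interval remain in level $0$ until time $e+2\ell_1$.
For $j\ge2$, the products of its two halves are both available during $[e+2\ell_{j-1},e+4\ell_{j-1}]=[e+\ell_j,e+2\ell_j]$.

Now fix a token $x[s]$, and let $e_j$ be the end of the interval of level $j$ that contains $s$.
The token stays in level $0$ until time $s+3\ell_1-1\ge e_1+2\ell_1$.
Furthermore, $e_{j+1}+2\ell_{j+1}\le e_j+5\ell_j$ and $e_J+5\ell_J\ge N$.
So at every time $t\in[s,N]$, either the token itself or the product of an interval containing it is available.
The intervals are nested or disjoint, so the maximal available ones, counting single tokens, partition $(0,t]$.
Hence $g(x[1:t])$ is a product of stored data, according to a rule that depends only on $t$.

The write maps and the output maps extend continuously to all states by the Tietze theorem.
There are $6qd_x+4qJ$ slots.
\end{proof}

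Combining the two bounds, we obtain the minimal width.

\begin{theorem}[Minimal width for rotations]
\label{thm:minimal}
Let $(G,\gamma)$ be a rotation system.
\begin{itemize}
\item[(a)] If $G=SO(n)$ with $n\ge3$ and $n\ne4$, then $\minw=n$. For $f(g)=g_{11}$ and $0\le\eps<1$,
\[
L_w(N,f,\eps)\le1\quad\text{if }w\ge n,\qquad\qquad L_w(N,f,\eps)=\Theta(\log N)\quad\text{if }w<n.
\]
\item[(b)] If $G$ is nonabelian, then $\minw\ge\mu(G)+1\ge3$, and there are $f$ and $\eps>0$ such that $L_w(N,f,\eps)=\Theta(\log N)$ for all $w\le\mu(G)$. If in addition $G$ has trivial center, then $\minw\le2\mu(G)$.
\item[(c)] If $G$ is abelian and $K$ is convex, then $\minw=1$.
\end{itemize}
\end{theorem}
\begin{proof}
A simple group $G$ acts on each nontrivial $G/H$ by isometries, with finite kernel.
The isometry group of an $m$-dimensional manifold has dimension at most $m(m+1)/2$.
Hence $\mu(G)\ge2$, and $\mu(SO(n))\ge n-1$ when $SO(n)$ is simple, with equality for the sphere.

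(a) The group is simple, so Theorems \ref{thm:lower} and \ref{thm:upper} settle $w<n$.
For any closed subgroup of $SO(n)$, a layer $u[t]=\gamma(x[t])u[t-1]$ of width $n$ computes one column of the product.
One such layer gives $g_{11}$, and $n$ of them give every $f$.

(b) Apply Theorem \ref{thm:lower} to the image of the system in a simple factor $G_i$ with $\mu(G_i)=\mu(G)$, and take a nonconstant $f$ on $G_i$.
Together with Theorem \ref{thm:upper}, this proves the first sentence.
If the center is trivial, $G$ is the product of the $G_i$.
Each $G_i$ acts faithfully on a manifold of dimension $\mu(G_i)$, which embeds in $\bR^{2\mu(G)}$ by Whitney's theorem.
Descending chains of closed subgroups terminate, so finitely many points of these manifolds have trivial common stabilizer in $G$.
Let one layer track each point.
Their positions determine the product continuously, and all maps extend by the Tietze theorem.

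(c) The group is a torus, and $\gamma$ lifts to its universal cover $\bR^m$.
Let one scalar layer accumulate each coordinate of the lift.
\end{proof}

The remaining rows of Table \ref{table:summary} follow from the classical values $\mu(G_2)=6$, $\mu(SU(n))=2n-2$ for $n\ne4$, and $\mu(Sp(n))=4n-4$ for $n\ge2$ \citep{mann}.
The upper bounds come from the faithful representations of real dimensions $7$, $2n$ and $4n$.

\section{Variants of RNN}
Theorem \ref{thm:lower} uses only the continuity of the cells and the order of the layers.
To apply it to a concrete architecture, it suffices to identify the state that each layer carries across a cut.
We use the definitions of RNN, LSTM, GRU and BRNN in \citet[Section 3]{song}, with any continuous activation.

\begin{corollary}[Depth of the standard architectures]
\label{cor:variants}
Let $n\ge3$, $n\ne4$.
Suppose that a network approximates \eqref{eqn:example} at time $N$ with uniform error less than $1$.
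Then it has $\Omega(\log N)$ recurrent cells if it is
\begin{itemize}
\item[(a)] an RNN or a BRNN whose recurrent matrices have rank less than $n$, and in particular one of width less than $n$; or
\item[(b)] a GRU of width less than $n$, or an LSTM of width less than $n/2$.
\end{itemize}
If instead each layer consists of independent recurrent blocks of real dimension less than $n$, then the network has $\Omega(\log N)$ blocks in total.
All statements remain true with skip connections, positional encodings and continuous token-wise layers of any size.
\end{corollary}
\begin{proof}
For an RNN cell, take $Ah[t]$ as the state.
It lies in the range of $A$, and a cell with $A=0$ has no state.
A BRNN cell consists of one forward and one backward layer.
The state of a GRU is $h[t]$, and that of an LSTM is $(h[t],c[t])$.
Independent blocks can be listed as separate layers in any order.
In each case, every intermediate vector at time $t$ is a continuous function of $x[t]$ and the states at the cuts $t-1$ and $t$.
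The network is thus a recurrent stack of width at most $n-1$, and Theorem \ref{thm:lower} applies.
\end{proof}

For scalar tokens and $18\le w<n$, the least number of recurrent cells in a ReLU RNN of width $w$ that approximates \eqref{eqn:example} within any fixed $\eps\in(0,1)$ is therefore $\Theta(\log N)$.
The case $n=3$ covers real and complex diagonal recurrences, linear or not.
No fixed network of such units tracks the orientation of a rigid body at all lengths.

\section{Discussion}
A width that is independent of the length does not imply a network that is independent of the length.
For scalar input and output, width $5$ is universal at each length, but a norm-preserving system can require any prescribed width $n\ge5$ at bounded depth.
The number $d_x+d_y+3$ measures the room needed to carry data from one layer to the next.
The number $\mu(G)+1$ is a lower bound on how many variables must share a feedback loop, and it is a property of the dynamics.

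The results have several limits.
The constant $M$ comes from compactness, and we have no useful estimate of it.
Theorem \ref{thm:upper}(b) bounds the number of recurrent cells, but not the number of token-wise cells.
The width $n$ is attained by a multiplicative cell, so for a specific cell such as ReLU or LSTM we obtain only a lower bound on the minimal width.
For layers with many parallel blocks, we bound the total number of blocks and not the number of layers.
Finally, $SO(4)$ is not simple, and there we obtain only $3\le\minw\le4$.

\section{Conclusion}
We determined the minimal width with which a bounded number of recurrent layers can track rotations of $\bR^n$, for $n\ge3$ and $n\ne4$, together with the optimal order of the depth at every smaller width.
The obstruction exists for every nonabelian compact connected Lie group, and it does not depend on the form of the cell, the precision or the direction of the layers.

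The width enters the proof only through Lemmas \ref{lemma:collision} and \ref{lemma:path}.
A stronger form of Lemma \ref{lemma:collision} for complex and quaternionic projective spaces would therefore narrow the gaps for $SU(n)$ and $Sp(n)$.
It would also be useful to find the trade-off between the number of layers and the number of parallel nonlinear blocks in each layer.

\appendix
\section{Notations}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$K$, $N$ & Set of tokens, length of the sequence\\
$w$, $L$ & Width and depth of a recurrent stack\\
$u_l[t]$, $U_l[t]$ & State of layer $l$, and of layers $1,\dots,l$, at the cut $t$\\
$\gamma(x)$, $g(a)$ & Transition of a token, product of a word\\
$\mu(G)$ & Least dimension of a nontrivial $G/H$, for simple $G$\\
$H_j$, $\delta_j$, $I_j$ & Subgroup, margin and domain of a move of type $j$\\
$Z_*$, $\phi_*$, $\eps_*$ & Test space, test map and tolerance of Lemma \ref{lemma:test}\\
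\bottomrule
\end{tabular}
\end{center}

\section{Proof of Lemma \ref{lemma:collision}}
\label{app:collision}
Let $X=G/H$ carry the quotient metric, so that $d(aH,bH)=d(a^{-1}b,H)$.
Its dimension $m$ is at least $\mu\ge1$, so it suffices to treat maps $F$ into $\bR^m$.
The fundamental group of $G$ is finite by Weyl's theorem, and $H$ has finitely many components.
Hence $X$ has finite fundamental group, and its universal cover $\pi:\tilde X\to X$ is compact.

Choose $\rho>0$ such that $10\rho$ is less than the injectivity radius of $X$.
Then $\pi$ preserves distances up to $10\rho$.
Choose a finite set $P\subset\tilde X$ such that every point is within $\rho$ of $P$.
For $p\in P$, let $B_p$ and $D_p$ be the closed balls about $p$ of radii $5\rho$ and $2\rho$.
Both are discs.

\paragraph{Construction of $Z_H$.}
Let $\cP$ be the space of paths $z:[0,1]\to\tilde X$ that start at a fixed base point, with the uniform metric.
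The endpoint map $z\mapsto z(1)$ is a fibration.
Its fibers are path-connected because $\tilde X$ is simply connected.
Over a disc it therefore has a section, and any two sections are homotopic through sections.

Choose a section $\sigma_p$ over each $B_p$.
For each ordered pair $p,p'\in P$ with $d(p,p')\le3\rho$, we have $D_{p'}\subset B_p\cap B_{p'}$.
Choose a homotopy through sections from $\sigma_p$ to $\sigma_{p'}$ over $D_{p'}$.
Let $Z_H\subset\cP$ be the union of the images of these finitely many sections and homotopies.
It is compact.

The homotopy $(z,t)\mapsto\pi(z(t))$ starts from a constant map.
Lifting it through the bundle $G\to X$ gives a null-homotopic map $\phi_H:Z_H\to G$ with $\phi_H(z)H=\pi(z(1))$.
Put $\delta_H=\rho/2$.

\paragraph{The degree argument.}
Suppose that a continuous $F:Z_H\to\bR^m$ violates the conclusion.
Then
\begin{equation}
\label{eqn:small}
F(z)=F(z')\ \text{ and }\ d(z(1),z'(1))\le10\rho
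\quad\Longrightarrow\quad d(z(1),z'(1))<\rho .
\end{equation}
Put $F_p=F\circ\sigma_p:B_p\to\bR^m$, and define the compact set
\[
Y_p=\{F(z):z\in Z_H,\ d(z(1),p)\le\rho\}.
\]
For $y\in Y_p$, \eqref{eqn:small} shows that $F_p^{-1}(y)$ lies in the interior of $D_p$.
In particular, the mod $2$ degree $\deg(F_p,y)$ is defined, and it is locally constant in $y$.
Therefore the set
\[
E=\bigcup_{p\in P}\{y\in Y_p:\deg(F_p,y)=1\}
\]
is compact.
We show that it is nonempty and open in $\bR^m$, which is impossible.

To see that $E$ is nonempty, we use the homotopy from the standard proof of invariance of domain \citep[Section 4]{deimling}.
Identify $B_p$ with a Euclidean ball centered at $0$ by the exponential map, and consider $v\mapsto F_p(v)-F_p(-tv)$ for $0\le t\le1$.
For $v$ on the boundary, the distance between $v$ and $-tv$ lies in $[5\rho,10\rho]$, so this map does not vanish at $v$ by \eqref{eqn:small}.
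At $t=1$ the map is odd, and thus has odd degree at $0$ by Borsuk's theorem.
At $t=0$ it is $F_p-F_p(p)$.
Hence $F_p(p)\in E$.

To see that $E$ is open, let $y\in Y_p$ with $\deg(F_p,y)=1$.
For all $y'$ near $y$, we still have $\deg(F_p,y')=1$ and $F_p^{-1}(y')\subset D_p$.
Thus $y'=F_p(v)$ for some $v\in D_p$.
Choose $p'\in P$ within $\rho$ of $v$.
Then $d(p,p')\le3\rho$, and the path $\sigma_p(v)$ shows that $y'\in Y_{p'}$.

Every point of $B_p\cup B_{p'}$ is within $7\rho$ of $v$.
By \eqref{eqn:small}, a path $z\in Z_H$ with $F(z)=y'$ that ends in $B_p\cup B_{p'}$ must end in the interior of $D_{p'}$.
We may therefore apply excision to $F_p$ and $F_{p'}$, and homotopy invariance to the chosen homotopy over $D_{p'}$.
This gives
\[
\deg(F_{p'},y')=\deg(F_{p'}|_{D_{p'}},y')=\deg(F_p|_{D_{p'}},y')=\deg(F_p,y')=1 .
\]
Hence $y'\in E$, which completes the proof.\qed

\section{Proof of Lemma \ref{lemma:generation}}
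\label{app:generation}
Call a map \emph{reachable} if the conclusion of the lemma holds for it, for every $\eps>0$.
A pointwise product of reachable maps is reachable, because the lists of types can be concatenated and the errors add.
A reachable map precomposed with a continuous map is also reachable.

\paragraph{Step 1: Constants.}
We show that, for each $\eps>0$, a single list of types works for all constants.
Let
\[
\cT=\{(c_1,\dots,c_R)\in G^R: d(c_j,H_j)\ge\delta_j\text{ for all }j\},
\]
which is compact.
A sequence $\mathbf c\in\cT^{\bN}$ describes moves whose types repeat the list $1,\dots,R$.
Let $S_m(\mathbf c)$ be the finite set of products obtained from its first $m$ tuples, by using or omitting each entry, with later entries on the left.
These sets increase with $m$.

Let $(c_1,\dots,c_R)\in\cT$ be a limit point of $\mathbf c$.
Every finite product of the $c_j$ is a limit of elements of $\bigcup_mS_m(\mathbf c)$, because its factors can be taken from successive tuples near the limit point.
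By \eqref{eqn:generate} and the compactness of $G$, these products are dense.
Hence the sets
\[
O_m=\{\mathbf c\in\cT^{\bN}: S_m(\mathbf c)\text{ is at Hausdorff distance less than }\eps\text{ from }G\}
\]
form an increasing open cover of the compact space $\cT^{\bN}$.
So some $O_m$ is the whole space, and the list $1,\dots,R$ repeated $m$ times works for all constants.

\paragraph{Step 2: Curves.}
Let $\beta:[0,1]\to G$ be continuous.
For unit vectors $\xi,\xi'\in\mathfrak g$, the function $h\mapsto\langle\Ad_h\xi,\xi'\rangle$ has Haar mean zero, since $\mathfrak g$ has no nonzero invariant vector.
It does not vanish identically, since the adjoint representation is irreducible.
By compactness, there is $\kappa>0$ such that its maximum is at least $\kappa$ for all $\xi,\xi'$.

Let $3\eps$ be less than the injectivity radius of $G$.
The function $d(\cdot,p)$ is smooth with unit gradient on the shell where its value lies in $[\eps/2,3\eps]$.
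By Taylor's theorem and right invariance, there is $0<\tau\le\min\{\eps/2,\delta_0\}$ with the following property.
Whenever $\eps\le d(v,p)\le2\eps$ and $\xi$ is a unit vector, some $h\in G$ satisfies
\begin{equation}
\label{eqn:progress}
d\big(h\exp(\tau\xi)h^{-1}v,\ p\big)\le d(v,p)-\kappa\tau/2 .
\end{equation}

Stop each move of type $0$ when it first reaches distance $\tau$ from $1$.
Its endpoint is then $\exp(\tau\xi)$ for a unit vector $\xi$.
Choose $0=t_0<\dots<t_m=1$ such that $\beta$ has oscillation at most $\eps$ on each $[t_{i-1},t_i]$.
We move a point $v$, starting from $\beta(0)$, so that it is within $\eps$ of $\beta(t_i)$ at each time $t_i$.

At time $t_{i-1}$, the point is within $2\eps$ of $p=\beta(t_i)$.
As long as $d(v,p)>\eps$, take the next unused move $\alpha$, choose $h$ by \eqref{eqn:progress}, and let the point follow $s\mapsto h\alpha(s)h^{-1}v$ up to the stopping time.
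At most $\lceil2\eps/(\kappa\tau)\rceil$ moves are needed.
Run them one after another during $[t_{i-1},t_i]$.
The point stays within $2\eps+\tau$ of $p$, and hence within $4\eps$ of $\beta(t)$.

Thus, with $k=m\lceil2\eps/(\kappa\tau)\rceil$, any $k$ moves of type $0$ admit constants $c_0,\dots,c_k\in G$ and continuous functions $s_i:[0,1]\to[0,1]$ such that
\[
d\big(c_k\,\alpha_k(s_k(t))\,c_{k-1}\cdots c_1\,\alpha_1(s_1(t))\,c_0,\ \beta(t)\big)\le4\eps\qquad\text{for all }t.
\]
Unused moves have $s_i=0$.
In place of each $c_i$, insert the list of Step 1 for the accuracy $\eps/(k+1)$.
That list does not depend on $c_i$, so the total list of types does not depend on the moves.
The total error is at most $5\eps$, and hence $\beta$ is reachable.

\paragraph{Step 3: Null-homotopic maps.}
Let $\psi_t$ be a homotopy from the constant $1$ to $\phi$.
For large $m$, each map $z\mapsto\psi_{i/m}(z)\psi_{(i-1)/m}(z)^{-1}$ takes values in a prescribed neighborhood of $1$, and $\phi$ is the product of these maps.
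For a basis $\xi_1,\dots,\xi_D$ of $\mathfrak g$, the map $(r_1,\dots,r_D)\mapsto\exp(r_1\xi_1)\cdots\exp(r_D\xi_D)$ is a chart near $1$.
Therefore $\phi$ is a finite product of maps $z\mapsto\exp(r(z)\xi)$ with $r:Z\to\bR$ continuous.
Each of these is a curve precomposed with a continuous map, and is reachable by Step 2.\qed

\section{Proof of Theorem \ref{thm:upper}(b)}
\label{app:relu}
We use two known results.
\begin{itemize}
\item For $k\ge2$, there are continuous increasing functions $\psi_{ij}$ on $[0,1]$, with $1\le i\le2k+1$ and $1\le j\le k$, such that every continuous function on $[0,1]^k$ equals $\sum_i\Psi_i\big(\sum_j\psi_{ij}(v_j)\big)$ for some continuous $\Psi_i$ \citep{kolmogorov,lorentz}. We normalize $\psi_{ij}(0)=0$.
\item Every continuous map $\bR^k\to\bR^k$ is a uniform limit, on each compact set, of ReLU MLPs of width $2k$ \citep[Theorem 1]{hanin}.
\end{itemize}

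We first implement the construction of part (a) exactly, by ReLU cells separated by continuous token-wise maps.
At each time, that construction writes one token at level $0$ and at most one number at all other levels together.
We pass $2d_x+7$ registers from layer to layer: the time $t$, the old and new values of these writes ($2d_x+2$ registers), a running sum, and three working registers.
A register passes unchanged through a ReLU cell if we add a large constant before the cell and subtract it afterward.
As in \citet{song}, the first cell supplies the time, by $u[t]=\ReLU(u[t-1]+1)$.
The token-wise maps may then depend on $t$ arbitrarily, since they can be interpolated between the integers.

\paragraph{Slots.}
Let $c=1$ if the slot is written at time $t$ and $c=0$ otherwise, and let $v\in[0,1]$ be the new value.
A token-wise map places $c$ and $cv$ in the working registers.
One recurrent cell then computes
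\begin{align*}
h_1[t]&=\ReLU(h_1[t-1]+h_2[t-1]-c),\\
h_2[t]&=\ReLU(cv),\\
h_3[t]&=\ReLU(h_1[t-1]+h_2[t-1]).
\end{align*}
The content of the slot is $h_1[t]+h_2[t]$.
Its previous content is $h_3[t]$, which we copy to the register of the old value when $c=1$.

\paragraph{Reading many slots.}
To evaluate functions of $k$ slots with contents $v_1,\dots,v_k$, place $2k+1$ recurrent cells above them.
The $i$-th cell maintains $S_i=\sum_j\psi_{ij}(v_j)\ge0$ by
\[
S_i[t]=\ReLU(S_i[t-1]+\Delta_i[t]).
\]
Here $\Delta_i[t]$ is the sum of $\psi_{ij}(\text{new value})-\psi_{ij}(\text{old value})$ over those of the $k$ slots that are written at time $t$.
It is a token-wise function of the registers.
Reset the running sum below these cells, and add $\Psi_{i,t}(S_i[t])$ to it after the $i$-th one.
With suitable $\Psi_{i,t}$, the running sum ends as any prescribed continuous function of $t$ and $v_1,\dots,v_k$.

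Place such a reader above each level $j<J$, to compute the number written at level $j+1$.
Place a reader of all slots at the top, to compute the output.
The number of recurrent cells is proportional to the number of slots, and hence is $O(\log N)$.

\paragraph{Approximation.}
Extend each token-wise map continuously to $\bR^{2d_x+7}$.
Replace it, on a compact neighborhood of the values it receives, by a ReLU MLP of width $4d_x+14$.
Such an MLP consists of cells with $A=0$, and its last affine map is absorbed in the following cell.
The final output $y$ is obtained linearly as $\ReLU(y)-\ReLU(-y)$.
The exact network is a finite composition of continuous maps of sequences, and $K^N$ is compact.
Hence the total error is at most $\eps$ once the replacements are accurate enough.\qed

\end{document}
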